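# BoxE in Finite Precision: Trade-offs between Bits and Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

BoxE embeds a knowledge base (KB) using points, translational bumps and boxes, and its size is measured by counting real parameters. We show how much this count can hide. Reading a fact as true when its points lie in their boxes, we compare the dimension needed to represent a KB *exactly* with real parameters and with floating-point parameters that have $p$ significant bits and unrestricted exponents.

For knowledge graphs with $N$ entities, $R$ relations and real dimension at most $d$, the worst-case $p$-bit dimension is $\Theta(d(1+R\log N/p))$, provided that $p\ge 4\log(3N)$ and $N\ge(2dR^3)^2$. Higher arities behave much worse. For every fixed $n\ge3$, a single $n$-ary relation with a *one-dimensional* real model can need $\Omega((N/p)^{\lfloor (n-1)/2\rfloor})$ dimensions. If $p\le C\log N$ for a constant $C$, it can need $\Omega(N^{n-O(\sqrt n)})$ dimensions. The last exponent is optimal to first order in $n$, since $O(N^{n-1})$ dimensions suffice for such a relation once $p$ exceeds a constant depending on $n$.

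## 1 Introduction

Knowledge bases (KBs) record facts $r(x_1,\dots,x_n)$ about entities, and knowledge graphs (KGs) are the case $n=2$. Embedding models replace a KB by a table of numbers from which facts can be recovered and predicted. They are useful when this table is small.

BoxE, introduced by Abboud, Ceylan, Lukasiewicz and Salvatori [1], handles every arity with one mechanism. With $N$ entities, $R$ relations and dimension $d$, it has $O((N+nR)d)$ parameters. Its authors state a dimension of $N^{n-1}R$ for representing arbitrary KBs, and the hope is that structured KBs need far less.

These parameters are real numbers, however, while a stored model consists of machine numbers. Rounding may destroy a particular model, but one might expect a few additional dimensions to make up for the lost digits. If so, the parameter count of [1] would give a comparable bound in bits, and the dependence $N^{\Theta(n)}$ would disappear for KBs with a small real model.

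In this paper, we show that neither improvement is possible for exact representation by box membership. We bound the *overhead* of finite precision, that is, the factor by which the dimension must grow when parameters have $p$ significant bits. The finite-precision model may be chosen freely and need not resemble the real one. Our contributions are as follows:

- We show that the worst-case overhead on KGs is $\Theta(1+R\log N/p)$, for $p\ge4\log(3N)$ and $N$ polynomially large in $R$ and $d$.
- We construct, for each fixed arity $n\ge3$, a single relation with a one-dimensional model and overhead $\Omega((N/p)^{\lfloor (n-1)/2\rfloor})$. For $n=3$ and $4\log(3N)\le p\le N$, this is tight up to a factor $O(\log N)$.
- We show that, for $p\le C\log N$ with $C$ constant, a relation with a one-dimensional model can need $\Omega(N^{n-O(\sqrt n)})$ dimensions. For large arities, the exponent $n-1$ of [1] thus cannot be reduced by a constant factor, even for these KBs.

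The lower bounds are explicit and hold for floating-point numbers with unrestricted exponents. The upper bounds use only integers. The appendix contains complete proofs.

## 2 Finite-Precision Representation: Problem and Measures

In this section, we recall BoxE and define the two notions of dimension that we compare.

A vocabulary has a set $\mathbf E$ of $N\ge2$ entities and $R$ relations, all of arity $n\ge2$. A KB $\mathcal K$ is a set of facts over this vocabulary. Its facts are *true*, and all other facts are *false*. As in [1], an entity may occur several times in a fact. Logarithms have base 2.

**BoxE models.** A model of dimension $d\ge1$ gives each entity $x$ a base position $e(x)\in\mathbb R^d$ and a bump $b(x)\in\mathbb R^d$. It gives each relation $r$ closed axis-aligned boxes $r^{(1)},\dots,r^{(n)}$, specified by their corners. The model *accepts* $r(x_1,\dots,x_n)$ if
$$e(x_i)+\sum_{j\ne i}b(x_j)\in r^{(i)}\qquad\text{for all } i .$$
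The left-hand side is the *final embedding* at position $i$. The model *represents* $\mathcal K$ if it accepts exactly the true facts. This is the semantics under which expressiveness and rules are studied in [1, 3]. We do not study classification by thresholding the training score.

**Precision.** The *$p$-bit floats* are
$$\mathbb F_p=\{m2^z: m,z\in\mathbb Z,\ |m|<2^p\}.$$
This set contains every binary fixed-point or floating-point format with $p$ significant bits. For instance, single precision is contained in $\mathbb F_{24}$. Only storage is restricted, and sums are evaluated exactly.

**Dimension.** We write $\dim(\mathcal K)$ for the least dimension of a model representing $\mathcal K$. We write $\dim_p(\mathcal K)$ for the least dimension when all parameters lie in $\mathbb F_p$. Either value is $\infty$ if there is no such model.

## 3 Related Work

In this section, we review the closest results and identify the ideas that we borrow.

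**Expressiveness of embeddings.** Sufficient dimensions for representing arbitrary KGs or ontologies have been given for SimplE [8], BoxE [1], ExpressivE [12] and BoxLitE [10]. Bourgaux et al. [3] compare the semantic guarantees of region-based models. These bounds do not relate the real dimension of a given KB to its finite-precision dimension, and we know of no earlier result that does so for BoxE. Our proofs do not use the theorems of [1].

**Precision of geometric representations.** Kang and Müller [7] show that sphere and dot product representations of graphs can need exponentially many bits when the dimension is fixed. Bhattacharjee and Dasgupta [2] make precision a central criterion for relational embeddings. They treat one binary relation at a time, and ask whether low dimension implies the existence of a robust distance or similarity embedding. We consider a related question for BoxE, where a single binary relation turns out to be the easy case.

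**Large weights in linear inequalities.** A threshold function can need exponentially large integer weights [5]. The standard upper bound comes from determinants [11], and our rounding arguments use that method.

The closest result at fixed arity is due to Cabello et al. [4]. They show that preserving the signs of all sums $a_i+b_j+c_k$ over three lists of $N$ reals takes integers of $\Theta(N)$ bits, by forcing a Fibonacci recurrence. Their bound concerns a single integer representation. We also force geometric growth, but must do so when the work is shared among many inequalities, and when exponents are free.

Hojny [6] does allow many inequalities, and gives knapsack sets that need either exponentially many inequalities or exponentially large coefficients. There the number of summands grows with the instance. In our setting it is the fixed arity, so there are only polynomially many facts, and the issue is the degree of the polynomial. Finally, the case $s=2$ of our packing argument (Lemma D.1) is a form of the classical fooling-set argument for integer comparison [9].

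## 4 Box Boundaries as Linear Tests

In this section, we break a model into its one-sided comparisons, and introduce the KBs used for higher arities.

**Tests.** A *test* consists of a position $i$, functions $\alpha,\beta:\mathbf E\to\mathbb R$, and a threshold $\theta_r$ for each relation. It *rejects* $r(x_1,\dots,x_n)$ if
$$\alpha(x_i)+\sum_{j\ne i}\beta(x_j)>\theta_r .$$
A test is *sound* for $\mathcal K$ if it rejects no true fact. A *cover* is a set of sound tests that together reject all false facts.

**Lemma 4.1.** *A $d$-dimensional model of $\mathcal K$ yields a cover of $2nd$ tests, $2d$ for each position, whose coefficients are parameters of the model up to sign. Conversely, a cover of $D\ge1$ tests with integer coefficients and thresholds of absolute value at most $W\in\mathbb N$ yields a $D$-dimensional model with integer parameters of absolute value at most $nW$.*

**Weighted KBs.** Split $\mathbf E$ into *heads* and *items*, and fix weights $w:\mathbf E\to\mathbb Z$. The weight of a fact is the sum of the weights of its arguments. The associated *weighted KB* has one $n$-ary relation. A fact is false exactly when it consists of a head followed by $n-1$ items and has nonnegative weight.

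**Lemma 4.2.** *Every weighted KB has dimension 1. If $n\ge3$, a sound test at a position other than the first rejects no fact.*

**Example 4.3.** Let $n=3$. For $1\le\ell\le L$, take a head $h_\ell$ and items $\ell^+,\ell^-$, with respective weights
$$-3^\ell,\qquad 2\cdot3^\ell-3^{L+1},\qquad 3^{L+1}-3^\ell .$$
Then $r(h_i,j^+,k^-)$ is false exactly when $j\ge\max(i,k)$. In particular, each $F_\ell=r(h_\ell,\ell^+,\ell^-)$ is false.

Suppose that a sound test rejects $F_1$, $F_k$ and $F_\ell$, where $1<k<\ell$. It accepts the true facts $r(h_1,k^+,\ell^-)$ and $r(h_\ell,k^+,1^-)$. Comparing the sum of these two inequalities with the sum of those for $F_1$ and $F_\ell$ gives
$$\beta(\ell^+)-\beta(1^+)>2\big(\beta(k^+)-\beta(1^+)\big).$$
Each further fact that this test rejects therefore doubles a distance. ∎

Doubling alone is no obstacle for floats, which can represent a geometric sequence accumulating at zero. However, both kinds of items use the same bump function. We will force them to accumulate at two separated points, and at most one of these can be close to zero.

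## 5 Precision Trade-offs

We now state our bounds, first for KGs, then for higher arities at any precision, and finally for logarithmic precision.

### 5.1 Knowledge graphs

We show that one finite-precision coordinate can serve about $p/\log N$ relations, and no more in the worst case. The upper bound uses the total unimodularity of the entity part of a binary test. The lower bound uses a KG of consecutive events with very different durations.

**Theorem 5.1.** *Let $p\ge4\log(3N)$.*

*(a) Every KG with $R\le N$ satisfies*
$$\dim_p(\mathcal K)\le4\Big(1+\frac{5R\log(3N)}{p}\Big)\dim(\mathcal K).$$

*(b) For all $d,R\ge1$ and $N\ge(2dR^3)^2$, there is a KG, independent of $p$, with $\dim(\mathcal K)\le d$ and*
$$\dim_p(\mathcal K)\ge\max\Big\{\frac d4,\ \frac{dR\log N}{28\,p}\Big\}.$$

In this range, the worst-case storage is $\Theta(dR\log N)$ bits per entity, although the real model has only $2d$ parameters per entity.

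### 5.2 Higher arities

For KGs with few relations, logarithmic precision is nearly free. This fails from arity three onwards, even for one relation. The lower bound stacks the doubling argument of Example 4.3 on disjoint pairs of positions, so that the losses multiply.

**Theorem 5.2.** *Consider KBs with a single relation of arity $n\ge3$.*

*(a) For every $N>n$, there is such a KB with $\dim(\mathcal K)=1$ and, for all $p\ge1$,*
$$\dim_p(\mathcal K)\ge\frac12\left(\frac{\lfloor (N-1)/n\rfloor}{p+4}\right)^{\lfloor (n-1)/2\rfloor}.$$

*(b) If $q=\lfloor p/((n+1)\log(2n))\rfloor\ge1$, then every such KB satisfies*
$$\dim_p(\mathcal K)\le2n\lceil N/q\rceil^{n-1}\dim(\mathcal K).$$

*(c) If $n=3$ and $p\ge4\log(3N)$, then every such KB satisfies*
$$\dim_p(\mathcal K)\le6\Big(1+\frac{5N\log(3N)}{p}\Big)\dim(\mathcal K).$$

Thus, a ternary relation with a one-dimensional model can need $\Omega(N)$ bits per entity, however these bits are divided between precision and dimension.

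The bound is already large at familiar sizes. Take the entity count and maximal arity of the JF17K benchmark, $N=29{,}257$ and $n=6$. The KB constructed in (a) then needs more than $15{,}000$ dimensions in single precision, whereas [1] uses $200$ dimensions for that benchmark.

### 5.3 Logarithmic precision

The exponents in Theorem 5.2(a) and (b) differ by a factor of about two. When a parameter has $O(\log N)$ significant bits, we close this gap to first order in the arity. The proof associates a simplex with each rejected fact of a certain kind, and bounds the number of these facts by comparing volumes.

**Theorem 5.3.** *Let $g\ge3$, $s\ge2$, $n>gs$ and $N\ge2n$ be integers. There is a KB with a single $n$-ary relation such that $\dim(\mathcal K)=1$ and, for all $p\ge1$,*
$$\dim_p(\mathcal K)\ge\frac12\left(\frac{(N/(2n))^{g-2}}{2^{p+2}}\right)^{s-1}.$$
*Consequently, for fixed $n\ge3$ and $C>0$, there are single-relation KBs of arity $n$ and dimension 1 with*
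$$\dim_p(\mathcal K)=\Omega\big(N^{\,n-3\sqrt{n(C+2)}-2}\big)\qquad\text{for all } p\le C\log N .$$

The second bound is informative when $n$ is large compared with $C$. By Theorem 5.2(b), its exponent cannot be raised above $n-1$ at $p=\lfloor C\log N\rfloor$.

### 5.4 Margins

The lower bounds also apply to real-valued models that separate true from false facts by a margin. A model of $\mathcal K$ has *margin* $\gamma\in(0,1]$ if its parameters lie in $[-1,1]$ and every false fact misses one of its boxes by at least $\gamma$ in some coordinate.

**Proposition 5.4.** *If $\mathcal K$ has a $d$-dimensional model with margin $\gamma$, then $\dim_p(\mathcal K)\le d$ for $p=\lceil\log(2(n+2)/\gamma)\rceil$.*

For example, the ternary KB of Theorem 5.2(a) needs $\Omega(N/\log N)$ dimensions to reach any inverse-polynomial margin.

## 6 Summary

We bounded the dimension that BoxE needs to represent a KB exactly when its parameters are floats. For KGs with sufficiently many entities and at least logarithmic precision, we determined the overhead up to a constant factor. For higher arities, we showed that one real dimension can cost polynomially many floating-point dimensions, with exponent $(1-o(1))n$ at logarithmic precision as $n$ grows.

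Two questions remain open. For a given $n\ge4$, we have not determined the exact exponent of the overhead. Moreover, our lower bounds concern box membership, and a thresholded score may be more compact.

## Broader Impact

Guarantees proved for real-valued embeddings are sometimes relied upon after a model has been rounded or compressed. Our results show that exact representation need not survive this step, even with retraining in a considerably larger dimension. The examples are worst-case constructions and do not show that existing benchmarks have this problem.

## A Basic Properties of Floats and Tests

**Lemma A.1.**

*(i) Distinct $v,v'\in\mathbb F_p$ satisfy $\max(|v|,|v'|)\le2^p|v-v'|$.*

*(ii) For every $\sigma>0$, there is an $\eta>2^{-p}\sigma$ such that all $v\in\mathbb F_p$ with $|v|\ge\sigma$ are integer multiples of $\eta$.*

*Proof.* (i) The claim is clear if either number is zero, so assume $0<|v|\le|v'|$. Write $v=m2^z$ with $2^{p-1}\le|m|<2^p$. In the same normal form, $v'$ has exponent at least $z$, so $|v-v'|\ge2^z$. Hence,
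$$|v'|\le(2^p-1)2^z+|v-v'|\le2^p|v-v'|.$$

(ii) If $v=m2^z$ with $|m|<2^p$ and $|v|\ge\sigma$, then $2^z>2^{-p}\sigma$. Let $\eta$ be the least power of two exceeding $2^{-p}\sigma$. ∎

**Lemma A.2.** *Let $A$ be an integer matrix with $k$ columns, and let $t$ have entries in $\{0,-1\}$. If $Az\le t$ has a real solution, then it has an integer solution each of whose entries is zero or, up to sign, a subdeterminant of $[A\mid t]$ of order at most $k$.*

*Proof.* A minimal nonempty face of $\{z:Az\le t\}$ has the form $\{z:A'z=t'\}$ for a subsystem $A'z\le t'$ [13, Theorem 8.4]. If $A'$ has rank zero, take $z=0$. Otherwise, keep a maximal independent set of rows, choose a nonsingular square submatrix $A''$ on these rows, and set the variables outside $A''$ to zero. Solve by Cramer's rule and multiply by $|\det A''|\ge1$. The result is still feasible because $t\le0$. ∎

**Proof of Lemma 4.1.** Each coordinate and position gives one test for the upper boundaries and, after negating all parameters, one for the lower boundaries. The model accepts a fact exactly when none of these tests rejects it.

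Conversely, give each test its own coordinate, with $e=\alpha$ and $b=\beta$. Use the interval $[-nW,\theta_r]$ at the position of the test, and $[-nW,nW]$ at the other positions. All final embeddings lie in $[-nW,nW]$, so this coordinate rejects the same facts as the test. ∎

**Proof of Lemma 4.2.** Choose an integer $W>n\max|w|$. Let $e=w$ on heads and $e=-W$ on items. Let $b=w$ on items and $b=-W$ on heads. For a head followed by items, the first final embedding is the weight of the fact. For any other fact, it is a negative integer. Hence, the first box $[-nW,-1]$ and the remaining boxes $[-nW,nW]$ represent the KB.

Now let $n\ge3$ and $i\ne1$, and choose a position $j\notin\{1,i\}$. Exchanging arguments $1$ and $j$ of a false fact gives a true fact, because it starts with an item. A test at position $i$ has the same value on both facts. If it is sound, it rejects neither. ∎

**Proof of Proposition 5.4.** Let $\eta=\gamma/(n+2)$. Round all base positions and bumps to the nearest multiple of $\eta$. Each coordinate of a final embedding moves by at most $n\eta/2$. Move every box boundary outwards to a multiple of $\eta$, by an amount between $n\eta/2$ and $n\eta/2+\eta$.

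True facts remain accepted, and false facts still miss a box by at least $\gamma-(n+1)\eta>0$. After division by $\eta$, all parameters are integers of absolute value at most $1/\eta+n/2+1<2(n+2)/\gamma\le2^p$. ∎

## B Proof of Theorem 5.1 (Knowledge Graphs)

### B.1 Upper bound

We first round a test that has few thresholds.

**Lemma B.1.** *Let $\alpha,\beta:\mathbf E\to\mathbb R$ and $\theta_1,\dots,\theta_k\in\mathbb R$, with $k\le N$. There are integer-valued $\alpha',\beta',\theta'$, bounded in absolute value by $(3N)^{k+1}$, such that for all $x,y,j$,*
$$\alpha(x)+\beta(y)>\theta_j\iff\alpha'(x)+\beta'(y)>\theta'_j .$$

*Proof.* For each $x,y,j$, require $\alpha'(x)+\beta'(y)-\theta'_j$ to be at least $1$ if the left inequality holds, and at most $0$ otherwise. A large multiple of $(\alpha,\beta,\theta)$ solves this system, which has at most $3N$ variables.

Up to the signs of rows, the columns of $\alpha'$ and $\beta'$ form the incidence matrix of a bipartite multigraph. All its subdeterminants therefore lie in $\{0,\pm1\}$ [13, Section 19.3]. The augmented matrix has $k+1$ further columns, with entries in $\{0,\pm1\}$. Expanding along these columns bounds each subdeterminant of order at most $3N$ by $(3N)^{k+1}$. Now apply Lemma A.2. ∎

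Put $k=\lfloor p/\log(3N)\rfloor-3$ and $W=(3N)^{k+1}$. Since $p\ge4\log(3N)$ and $N\ge2$, we have
$$k\ge\frac{p}{5\log(3N)}\qquad\text{and}\qquad W\le\frac{2^p}{36}.\tag{1}$$

Start from a cover of $4\dim(\mathcal K)$ tests, and split the relations into $\lceil R/k\rceil$ groups of size at most $k$. Apply Lemma B.1 to each test and each group, and give the relations outside the group the threshold $2W$. The new test agrees with the old one on the group and rejects nothing else. The new tests thus form a cover. Lemma 4.1 gives a model of dimension $4\lceil R/k\rceil\dim(\mathcal K)$ whose parameters are integers bounded by $4W<2^p$. Together with (1), this proves (a).

### B.2 Lower bound

Let $\lambda=\lfloor\sqrt N\rfloor$, $M=R\lambda+1$ and $\kappa=p/\log\lambda$. Since $N\ge4$, we have $\lambda\ge\max(2,N^{1/3})$.

**Step 1: The knowledge graph.** A *run of level* $\ell\in\{1,\dots,R\}$ is a sequence of $M$ events, each of duration $\rho_\ell=(M+1)^\ell$. A *period* consists of one run of each level, and a *timeline* consists of $R$ periods. The events of a timeline are laid end to end from time $0$, run by run and period by period.

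The entities are the events of $d$ timelines. There are $dR^2M\le2dR^3\lambda\le N$ events, and the remaining entities lie on no timeline. For $1\le t\le R$, the fact $r_t(x,y)$ is false exactly when $x$ and $y$ lie on the same timeline and
$$\operatorname{end}(x)-\operatorname{start}(y)\ge\rho_t .$$

To see that $\dim(\mathcal K)\le d$, use one coordinate per timeline, and let $Z$ be the length of a timeline. Put $e=\operatorname{end}$ and $b=-\operatorname{start}$ on that timeline, and $e=b=-Z$ elsewhere. The intervals of $r_t$ are $[-2Z,\rho_t-1]$ and $[-2Z,2Z]$.

**Step 2: A test serves only one timeline.** By Lemma 4.1, there is a cover of $4\dim_p(\mathcal K)$ tests with coefficients in $\mathbb F_p$. After renaming and changing a sign, each test rejects $r_t(x,y)$ exactly when $\alpha(x)-\beta(y)>\theta_t$.

For an event $x$ of level $\ell$, the fact $r_\ell(x,x)$ is false. A test *catches* $x$ if it rejects this fact. Suppose that one test catches events $x$ and $y$ on different timelines, of levels $\ell$ and $\ell'$. Adding the two inequalities shows that it rejects $r_\ell(x,y)$ or $r_{\ell'}(y,x)$, although both are true. Hence, each test catches events of at most one timeline. In particular, $4\dim_p(\mathcal K)\ge d$.

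**Step 3: Geometric growth.** Fix a test, and put $\gamma_t=\theta_t-\min_u\theta_u\ge0$. Let $x$ be a caught event of level $\ell$, so that $\alpha(x)-\beta(x)>\theta_\ell$.

If $y$ is later than $x$ on the same timeline, then $r_u(x,y)$ is true for every $u$. Therefore,
$$\beta(y)-\beta(x)>\gamma_\ell.\tag{2}$$
If $y$ is in the same run as $x$ and $t>\ell$, then $r_t(x,y)$ is true, since $M\rho_\ell<\rho_t$. Therefore,
$$\beta(x)-\beta(y)<\theta_t-\theta_\ell\le\gamma_t.\tag{3}$$

Call a run $Q$ *heavy* if the test catches at least $\lambda+1$ of its events. For a heavy run, let $I(Q)$ be the interval between the $\beta$-values of its first and last caught events. By (2), these intervals have positive length, are disjoint, and appear in time order. If $Q$ has level $\ell$, then (2) gives $|I(Q)|>\lambda\gamma_\ell$, and (3) gives $|I(Q)|<\gamma_t$ for all $t>\ell$. Hence, $|I(Q')|>\lambda|I(Q)|$ whenever the heavy run $Q'$ has a higher level than $Q$.

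Number the levels that contain a heavy run as $1,2,\dots$ in increasing order. The *rank* of a heavy run is the number of its level. If the rank of $Q'$ exceeds that of $Q$ by $j\ge1$, then
$$|I(Q')|>\lambda^j|I(Q)|.\tag{4}$$

**Step 4: A test has few heavy runs.** Suppose that $Q'$ precedes $Q$ and that both intervals lie in $[0,\infty)$. Lemma A.1(i), applied to the endpoints of $I(Q)$, gives
$$|I(Q')|\le\min I(Q)\le2^p|I(Q)|.$$
By (4), the rank of $Q'$ minus the rank of $Q$ is less than $\kappa$.

List, in time order, the periods that contain a heavy run and whose intervals all lie in $[0,\infty)$. Let $m_i$ be the largest rank in the first $i$ of them, with $m_0=0$. The heavy runs of the $i$-th period have distinct ranks in $(m_{i-1}-\kappa,\,m_i]$. There are thus at most $m_i-m_{i-1}+\lceil\kappa\rceil$ of them. Summing, these periods contain at most $R$ heavy runs, plus $\lceil\kappa\rceil$ for each period.

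The same argument, in reverse time order, applies to periods whose intervals all lie in $(-\infty,0]$. At most one further period has both negative and positive points in its intervals, and it contains only $R$ runs. In total, the test has at most $3R+R\lceil\kappa\rceil\le R(4+\kappa)$ heavy runs.

**Step 5: Counting tests.** Suppose that $D$ tests catch events of a given timeline. If $D\le R$, each of its $R^2$ runs is heavy for some test, because a run has $R\lambda+1$ events. Step 4 then gives $D\ge R/(4+\kappa)$. This also holds if $D>R$. By Step 2,
$$4\dim_p(\mathcal K)\ge\frac{dR}{4+\kappa}.$$
Finally, $\kappa\le3p/\log N$ and $p\ge\log N$, so $4+\kappa\le7p/\log N$. This proves (b). ∎

## C Proof of Theorem 5.2 (Higher Arities)

### C.1 Lower bound

**Step 1: The knowledge base.** Let $m=\lfloor (n-1)/2\rfloor$, $L=\lfloor (N-1)/n\rfloor$ and $Z=3^{mL+1}$. Split the *levels* $1,\dots,mL$ into consecutive blocks $\Lambda_1<\dots<\Lambda_m$ of size $L$. Put $\mu_\ell=2$ for $\ell\in\Lambda_1$, and $\mu_\ell=1$ otherwise.

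We use a weighted KB with a head $h_\ell$ for each $\ell\in\Lambda_1$, and items $\ell^+,\ell^-$ for each level. The weights are
$$w(h_\ell)=-3^\ell,\qquad w(\ell^+)=\mu_\ell3^\ell-Z,\qquad w(\ell^-)=Z-3^\ell .$$
This takes $(2m+1)L\le N-1$ entities. The others are items of weight zero. If $n$ is even, a fixed one of them fills the last position of every fact below.

For $(\ell_1,\dots,\ell_m)\in\Lambda_1\times\dots\times\Lambda_m$, the *critical fact*
$$r(h_{\ell_1},\ell_1^+,\ell_1^-,\dots,\ell_m^+,\ell_m^-)$$
has weight zero and is false. By Lemmas 4.1 and 4.2, it suffices to show that a sound test at position 1, with coefficients in $\mathbb F_p$, rejects at most $(p+4)^m$ of the $L^m$ critical facts.

Fix such a test, an index $j$, and levels $\ell_{j+1},\dots,\ell_m$. Let $S\subseteq\Lambda_j$ be the set of values of $\ell_j$ that occur together with these levels in some rejected critical fact. We prove that $|S|\le p+4$. Choosing $\ell_m,\ell_{m-1},\dots,\ell_1$ in turn then gives the required bound.

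**Step 2: Forced inequalities.** Assume $S\neq\emptyset$, and write $a_\ell=\beta(\ell^+)$ and $c_\ell=\beta(\ell^-)$. We find reals $u$ and $a_*$ such that, for all $\ell\in S$ and all $k\in S$ with $k<\ell$,
$$a_\ell+c_\ell>u,\qquad a_k+c_\ell\le u,\tag{5}$$
$$a_*<a_\ell<c_\ell,\tag{6}$$
$$a_\ell-a_*>2(a_k-a_*).\tag{7}$$
The pairs of blocks $j+1,\dots,m$ and the padding have total weight zero and stay fixed. We omit them from facts, and let $\theta$ be the threshold minus their contribution to the test.

*Case 1: $j\ge2$.* Among the initial parts $(h_{\ell_1},\ell_1^+,\dots,\ell_{j-1}^-)$ of critical facts, choose a part $P$ with the largest contribution to the test. Let $u$ be $\theta$ minus this contribution. Then $a_\ell+c_\ell>u$ for all $\ell\in S$. The part $P$ has weight zero and contains an item $i^+$ with $i\in\Lambda_1$. Put $a_*=a_i$.

The following facts have negative weight, so the test accepts them:

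- $(P,k^+,\ell^-)$, which gives $a_k+c_\ell\le u$;
- $(P,i^+,\ell^-)$, which gives $a_*+c_\ell\le u$;
- $(P,\ell^+,\ell^+)$, which gives $2a_\ell\le u$;
- $(P,k^+,\ell^-)$ with the item $i^+$ of $P$ replaced by $k^+$. Its weight is less than $2\cdot3^k-3^\ell$, and it gives $2a_k-a_*+c_\ell\le u$.

Comparing each inequality with $u<a_\ell+c_\ell$ yields (5)–(7).

*Case 2: $j=1$.* Here, $\ell\in S$ means that $\alpha(h_\ell)+a_\ell+c_\ell>\theta$. A fact $(h_x,y^+,z^-)$ with $x,y,z\in\Lambda_1$ is true whenever $\max(x,z)>y$. Put
$$i=\min S,\qquad u=\theta-\alpha(h_i),\qquad a_*=u-c_i .$$

For $\ell>i$, the fact $(h_\ell,i^+,i^-)$ is true, while $(h_i,i^+,i^-)$ is rejected. Hence, $\alpha(h_\ell)\le\alpha(h_i)$ for all $\ell\in S$, and so $a_\ell+c_\ell>u$. The true fact $(h_i,k^+,\ell^-)$ gives $a_k+c_\ell\le u$. This proves (5).

By (5), $a_\ell\ge a_i>u-c_i=a_*$. The true fact $(h_\ell,\ell^+,\ell^+)$ gives $a_\ell<c_\ell$. This proves (6).

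Finally, the true fact $(h_\ell,k^+,i^-)$ gives $a_k+c_i<a_\ell+c_\ell$. Since $c_\ell\le u-a_k$, we obtain $a_\ell>2a_k+c_i-u=2a_k-a_*$, which is (7).

**Step 3: Floats cannot satisfy many of these inequalities.** Relabel $S$ as $1,\dots,t$ in increasing order, and assume $t\ge4$. By (5),
$$a_{\ell-1}\le u-c_\ell<a_\ell\qquad(2\le\ell\le t).$$
Thus, $a_1<\dots<a_t$ and $c_2>\dots>c_t$. With $\delta=a_3-a_*$, we also have
$$0<a_3-a_2<\delta,\qquad 0<c_2-c_3<a_3-a_1<\delta .$$
Lemma A.1(i) gives $|a_3|<2^p\delta$ and $|c_3|<2^p\delta$. On the other hand, $c_3>c_t>a_t$ by (6), and $a_t-a_*>2^{t-3}\delta$ by (7). Therefore,
$$(2^{t-3}-1)\delta<a_t-a_3<c_3-a_3<2^{p+1}\delta .$$
This forces $t\le p+4$ and proves (a).

### C.2 Upper bounds

**General arity.** Start from a cover of $2n\dim(\mathcal K)$ tests, and split $\mathbf E$ into $\lceil N/q\rceil$ blocks of size at most $q$. Fix a test $(\alpha,\beta,\theta)$ and a union $U$ of $n-1$ blocks, not necessarily distinct. For $Y\in U^{n-1}$, write $\beta(Y)$ for the sum of $\beta$ over the entries of $Y$.

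Consider the following system in the unknowns $\beta'(y)$, $y\in U$: require $\beta'(Y)-\beta'(Y')\ge1$ whenever $\beta(Y)>\beta(Y')$. A multiple of $\beta$ solves it. Each row of the augmented matrix has $\ell_1$-norm less than $2n$, and a determinant is bounded by the product of these norms. Lemma A.2 thus gives an integer solution bounded by $W=(2n)^{(n-1)q}$.

For an entity $x$, let $t_x$ be the largest value of $\beta'(Y)$ over all $Y\in U^{n-1}$ with $\alpha(x)+\beta(Y)\le\theta$. If there is no such $Y$, let $t_x=-nW$. Then, for all $Y\in U^{n-1}$,
$$\alpha(x)+\beta(Y)>\theta\iff\beta'(Y)>t_x .$$

Define a test at the same position by $\alpha'(x)=-t_x$, threshold $0$, and $\beta'=-2nW$ outside $U$. It agrees with the old test when all arguments at the other positions lie in $U$, and it rejects nothing else. Over all old tests and all choices of $U$, we obtain a cover of at most $2n\lceil N/q\rceil^{n-1}\dim(\mathcal K)$ tests. By Lemma 4.1, the resulting model has integer parameters bounded by
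$$2n^2W<(2n)^{(n+1)q}\le2^p .$$
This proves (b).

**Arity three.** Take $k$ and $W$ as in (1), and split $\mathbf E$ into $\lceil N/k\rceil$ blocks of size at most $k$. Fix a block $X$ and one of the $6\dim(\mathcal K)$ tests $(\alpha,\beta,\theta)$. Apply Lemma B.1 to the pair of functions $(\beta,\beta)$ and the thresholds $\theta-\alpha(x)$, $x\in X$. This gives integer-valued $f,f',t$, bounded by $W$, such that for $x\in X$,
$$\alpha(x)+\beta(y)+\beta(z)>\theta\iff f(y)+f'(z)>t_x .$$

The left side is symmetric in $y$ and $z$. With $\beta'=f+f'$, it is therefore equivalent to $\beta'(y)+\beta'(z)>2t_x$. Put $\alpha'(x)=-2t_x$ on $X$ and $\alpha'=-4W$ elsewhere, and use threshold $0$. The new test agrees with the old one when $x\in X$ and rejects nothing else.

Lemma 4.1 gives a model of dimension $6\lceil N/k\rceil\dim(\mathcal K)$ with integer parameters bounded by $12W<2^p$. Together with (1), this proves (c). ∎

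## D Proof of Theorem 5.3 (Logarithmic Precision)

We begin with the packing argument. For an integer vector $y$, let $|y|$ denote the sum of its entries. For a real $t$, let $t_+=\max(t,0)$. Given an integer $M$, call a sequence $x=(x_1,\dots,x_g)$ of vectors *balanced* if $|x_\ell|=M$ for all $\ell$.

**Lemma D.1.** *Let $s\ge2$, let $V_1,\dots,V_g\subset\mathbb Z$ be finite and nonempty, let $\beta_\ell:V_\ell\to\mathbb R$, and let $\theta\in\mathbb R$. For $x\in V_1^s\times\dots\times V_g^s$, put*
$$\phi(x)=\sum_{\ell=1}^g\sum_{j=1}^s\beta_\ell(x_{\ell j})-\theta .$$
*Suppose that $\phi(x)\le0$ whenever $(|x_1|,\dots,|x_g|)$ is lexicographically smaller than $(M,\dots,M)$. Then*
$$\sum_{x\text{ balanced}}\phi(x)_+^{\,s-1}\le(\max\phi)_+^{\,s-1}.$$

*Proof.* We use induction on $g$.

**Base case:** For $g=0$, the two sides are equal.

**Induction step:** For $y\in V_1^s$, let $\sigma(y)$ be the maximum of $\phi(x)$ subject to $x_1=y$. Then $\sigma(y)=\sum_j\beta_1(y_j)-\theta'$ for a constant $\theta'$. If $|y|=M$, the induction hypothesis applies to the remaining vectors. It therefore suffices to show that
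$$\sum_{|y|=M}\sigma(y)_+^{\,s-1}\le(\max\sigma)_+^{\,s-1}.\tag{8}$$

Consider the simplex
$$\Delta(y)=\Big\{z\in\mathbb R^s:\ \sum_jz_j=\theta',\quad z_j<\beta_1(y_j)\text{ for all }j\Big\}.$$
It is empty if $\sigma(y)\le0$. Its $(s-1)$-dimensional volume is $\sigma(y)_+^{s-1}$ times a positive constant depending only on $s$.

Let $y\ne y'$ satisfy $|y|=|y'|=M$, and let $y''$ be their entrywise minimum. Then $|y''|<M$, so $\sigma(y'')\le0$. Each entry of $y''$ is the corresponding entry of $y$ or of $y'$. Hence,
$$\Delta(y)\cap\Delta(y')\subseteq\Delta(y'')=\emptyset .$$
All these disjoint simplices lie in $\Delta(y^*)$, where every entry of $y^*$ maximizes $\beta_1$. Comparing volumes gives (8). ∎

We now prove the theorem.

**Step 1: The knowledge base.** Let $M+1=\lfloor (N-2)/g\rfloor$ and $T=sM+1$. Since $N\ge2n\ge2g+2$, we have $M+1\ge N/(2g)>2$. We use a weighted KB with one head $h$, and items $(\ell,v)$ for $1\le\ell\le g$ and $0\le v\le M$. We call $\ell$ the *group* of the item. The weights are
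$$w(\ell,v)=\ell T^{g+1}+vT^{g-\ell},\qquad w(h)=-\sum_{\ell=1}^g\big(s\ell T^{g+1}+MT^{g-\ell}\big).$$
The remaining entities, of which there is at least one, are items of weight zero.

For $x\in(\{0,\dots,M\}^s)^g$, let $F(x)$ be the fact consisting of $h$, the $gs$ items $(\ell,x_{\ell j})$, and a fixed item of weight zero in each remaining position. Its weight is
$$\sum_{\ell=1}^g(|x_\ell|-M)\,T^{g-\ell}.$$
Since $0\le|x_\ell|\le T-1$, this weight is less than $T^g$. It is negative exactly when $(|x_1|,\dots,|x_g|)$ is lexicographically smaller than $(M,\dots,M)$. In particular, $F(x)$ is false for all $B^g$ balanced sequences $x$, where
$$B=\binom{M+s-1}{s-1}\ge\Big(\frac{M+1}{s}\Big)^{s-1}\ge\Big(\frac N{2n}\Big)^{s-1}.\tag{9}$$

**Step 2: Most groups lie far from zero.** Fix a sound test at position 1 with coefficients in $\mathbb F_p$. Let $\phi(x)$ be its value on $F(x)$ minus its threshold, and put $\sigma=\max\phi$. We may assume $\sigma>0$, since otherwise the test rejects no $F(x)$.

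Let $\tau_\ell$ be the largest value of $\beta$ on group $\ell$. Take a fact $F(x)$ with $\phi(x)=\sigma$, and replace one of its items from group $\ell\ge2$ by a $\beta$-maximal item from group $\ell-1$. The new fact has weight less than
$$T^g-T^{g+1}+MT^{g-1}<0,$$
so it is true. Soundness gives $\tau_\ell-\tau_{\ell-1}\ge\sigma$.

The windows $J_\ell=(\tau_\ell-\sigma,\tau_\ell]$ are therefore disjoint. If $\phi(x)>0$, then $\beta(\ell,x_{\ell j})\in J_\ell$ for all $\ell$ and $j$. Each window has length $\sigma$, so at most two of them meet $(-\sigma/2,\sigma/2)$. Choose two *exceptional* groups that include those.

For every other group, let $V_\ell=\{v:\beta(\ell,v)\in J_\ell\}$, which is nonempty. By Lemma A.1(ii), the values of $\beta$ on these sets are integer multiples of a common $\eta>2^{-p-1}\sigma$.

**Step 3: A test rejects few balanced facts.** Fix vectors with entry sum $M$ for the two exceptional groups. There are $B^2$ ways to do so. Restrict each other group to $V_\ell$, which loses no rejected fact.

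On this domain, $\phi$ is a sum of multiples of $\eta$, minus a constant. Round the constant down to a multiple of $\eta$, and call the resulting function $\phi'$. Then $\phi'>0$ exactly when $\phi>0$, positive values of $\phi'$ are at least $\eta$, and $\phi'\le\sigma+\eta$.

By soundness, $\phi'$ satisfies the hypothesis of Lemma D.1 on the $g-2$ remaining groups. The number of rejected balanced sequences with the chosen exceptional vectors is thus at most
$$(\sigma/\eta+1)^{s-1}\le2^{(p+2)(s-1)}.$$
Altogether, the test rejects $F(x)$ for at most $B^22^{(p+2)(s-1)}$ of the $B^g$ balanced sequences. Lemmas 4.1 and 4.2 give
$$2\dim_p(\mathcal K)\ge B^{g-2}\,2^{-(p+2)(s-1)}.$$
With (9), this is the first bound of the theorem.

**Step 4: Choosing the parameters.** Let $t=\sqrt{n(C+2)}$. If $n-3t-2\le0$, the second bound is trivial. Otherwise, put $g=\lceil t\rceil$ and $s=\lfloor (n-1)/g\rfloor$. Then $g\ge3$, $s\ge2$, and $n-g\le gs<n$.

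For fixed $n$ and $p\le C\log N$, the first bound is $\Omega(N^{(s-1)(g-2-C)})$. Since $(s-1)(C+2)\le n(C+2)/g\le t$, its exponent satisfies
$$(s-1)(g-2-C)=gs-g-(s-1)(C+2)\ge n-2g-t\ge n-3t-2 .$$
This proves the second bound. ∎
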